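\documentclass[runningheads]{llncs}

\usepackage{amssymb}
\usepackage{mathtools}

\newcommand{\F}{\mathbb F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}

\begin{document}
\title{Affine Uniformity under Key Reuse: A $\log\log N$ Threshold for
Fixed-Rate Dirichlet Convolution Encryption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Affine Uniformity under Key Reuse}
\institute{}
\maketitle

\begin{abstract}
Sowa et al.\ proposed a cipher that convolves a secret key with a block of
$N$ symbols of $\F_p$, the first $k$ of which are random salt. Their principal
theorem gives the distribution of one ciphertext. We extend it to any number
of ciphertexts under one random key and determine how long the masking lasts.

Let $k=\lfloor N/c\rfloor$, with $c>1$ and $0<\eta<1$ fixed, and put
$M=\log\log N/\log c$. For a uniform key, an unbounded adversary with at most
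$(1-\eta)M$ adaptively chosen plaintexts recovers a subsequent random
plaintext in full with probability $o(1)$. Conversely, for every key and every
prime $p$, any $(20/19+\eta)M$ known plaintexts, the first of them nonzero,
suffice with probability $1-o(1)$ to decrypt all ciphertexts in polynomial
time. The constant $20/19$ can be replaced by the optimal constant $1$ if
$p/N\to\infty$, and for all $p$ under the Riemann Hypothesis. The earlier
attack used at least $k$ encryptions of a repeated plaintext. The key
coefficients that it could not find play no role in decryption.
\end{abstract}

\section{Introduction}

The cipher of Sowa, Hassani Sangani, Bui, Harris and Norton \cite{Sowa} is
the map
\[
\zeta=\kappa*(\mu+\epsilon),
\]
where $*$ is Dirichlet convolution on $\F_p^N$ and $\kappa$ is the key. The
fresh salt $\mu$ occupies positions $1,\ldots,k$, and the plaintext
$\epsilon$ occupies the others. The salt is meant to allow one key to serve
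for many messages.

Two theorems of \cite{Sowa} bear on this aim. The principal one
\cite[Theorem~2]{Sowa} says that, for a fixed key and plaintext, the
ciphertext is uniform on an affine space of dimension $k$. The other
\cite[Theorem~3]{Sowa} concerns an attack that collects $k$ linearly
independent encryptions of zero. It shows that the attack misses exactly the
\emph{invisible} coefficients of the normalized key, those whose index has no
multiple in $(k,N]$. Neither theorem says what an adversary knows after a
given number of encryptions, and we know of no later work on that question.

Our first subject is the masking that survives key reuse.
Theorem~\ref{thm:affine} gives the joint distribution of $m$ ciphertexts, and
contains \cite[Theorem~2]{Sowa} as the case of one message and one key. For a
uniform key, it also shows that a further random plaintext is uniform on an
explicit affine space, given its ciphertext, the earlier
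plaintext--ciphertext pairs, and $\kappa_1$.

Our second subject is the moment at which this space shrinks to a point. For
$k=\lfloor N/c\rfloor$ with $c>1$ fixed, the main result,
Theorem~\ref{thm:main}, places it between $(1-o(1))M$ and $(20/19+o(1))M$
encryptions, where
\[
M=\frac{\log\log N}{\log c}.
\]
The lower bound holds for a uniform key against all chosen-plaintext
adversaries. The upper bound holds for every key and needs only known
plaintexts, the first of them nonzero. Thus the number of encryptions needed
for an attack drops from order $N$ to order $\log\log N$, and this order is
optimal. If $p/N\to\infty$, or if the Riemann Hypothesis holds, the threshold
is $(1+o(1))M$. For smaller fields we have not removed the factor $20/19$
unconditionally.

Past the threshold the adversary decrypts everything, however many
coefficients are invisible. The information-theoretic security under key
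reuse announced in \cite{Sowa} therefore does not hold. We stress that the
threshold concerns \emph{complete} recovery of a plaintext. Partial
information leaks much earlier; see Remark~\ref{rem:two}.

The threshold is a known-plaintext version of Shannon's unicity distance
\cite{Shannon}. The attack solves a linear system, as in the classical
cryptanalysis of the Hill cipher, and the work lies in finding the rank of
that system. For the lower bound we adapt the smooth-number obstruction of
Erd\H{o}s and Pomerance \cite{EP} to matching integers with distinct
multiples. As in Kominers \cite{Kominers}, it is evaluated by the estimates of
Hildebrand and Tenenbaum \cite{HT}. For the upper bound a matching is not
enough, because matrix entries repeat and terms of a determinant may cancel.
We view the Dirichlet algebra as a monomial quotient, following Snellman
\cite{Snellman}, and take lowest-weight terms, as in Gr\"obner basis theory.
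We then rule out cancellation by a unique representation lemma
(Lemma~\ref{lem:unique}). Acyclic matchings serve a similar purpose in
\cite{FL}, and the selection rule in our lemma was suggested by the initial
terms of Hankel minors \cite{Conca}.

Section~\ref{sec:algebra} fixes the notation. Section~\ref{sec:masking}
states both theorems and proves the masking results, and
Section~\ref{sec:attack} analyzes the attack. Section~\ref{sec:practice}
gives bounds for concrete parameters. The appendices treat prime gaps and
large fields.

\section{The Dirichlet Algebra and the Salted Cipher}\label{sec:algebra}

Let $p$ be any prime, including $2$, and let $1\le k<N$. We write $\cL$ for
$\F_p^N$ with the commutative product
\[
(\alpha*\beta)_n=\sum_{rd=n}\alpha_r\beta_d,\qquad 1\le n\le N.
\]
The standard basis satisfies $e_r*e_d=e_{rd}$, where $e_n=0$ for $n>N$. The
group of units is $\cL^*=\{\kappa:\kappa_1\ne0\}$. The \emph{window} is
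$W=\{k+1,\ldots,N\}$, and $T:\cL\to\cL$ sets all coordinates outside $W$ to
zero.

A plaintext is a vector supported on $W$. A salt is a uniformly random vector
supported on $\{1,\ldots,k\}$, drawn independently for each encryption. With
one key $\kappa\in\cL^*$ we form
\[
\alpha^{(i)}=\mu^{(i)}+\epsilon^{(i)},\qquad
\zeta^{(i)}=\kappa*\alpha^{(i)},\qquad i=1,\ldots,m,
\]
and write $\alpha,\epsilon,\zeta$ for the corresponding lists. The pair
$(\epsilon,\zeta)$ is the \emph{transcript}. Decryption is
$\epsilon^{(i)}=T(\lambda*\zeta^{(i)})$, where $\lambda=\kappa^{-1}$.

\begin{definition}
An index $r\le N$ is \emph{visible} if $rd\in W$ for some integer $d\ge1$,
and \emph{invisible} otherwise. A set $D$ \emph{covers} $r$ if $rd\in W$ for
some $d\in D$. The span of the $e_r$ with $r$ invisible is denoted by $J$.
\end{definition}

For $r\le k$ this is the notion of visibility in \cite{Sowa}. The index $1$
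and all indices in $W$ are visible, while a multiple $rd\le N$ of an
invisible index $r$ is invisible. Hence
\begin{equation}\label{eq:J}
J\text{ is an ideal},\qquad T(J)=0,\qquad
\delta_1=0\ \text{ for all }\delta\in J.
\end{equation}

\section{Uniformity and Masking under Key Reuse}\label{sec:masking}

We first describe the transcript exactly, for all parameters. We then ask how
the description changes as $m$ grows.

\subsection{The Joint Distribution}

For a list $z$ of $m$ vectors and a list $x$ of $m$ plaintexts, define
\begin{align*}
\Lambda(z,x)&=\{\lambda'\in\cL:T(\lambda'*z^{(i)})=x^{(i)}\text{ for all }i\},\\
K(z)&=\Lambda(z,0),\qquad K_0(z)=\{\delta\in K(z):\delta_1=0\}.
\end{align*}
The set $\Lambda(z,x)$ is empty or a coset of the subspace $K(z)$. By
\eqref{eq:J} we have $J\subseteq K_0(z)\subseteq K(z)$. Since
$K(\zeta)=\lambda*K(\alpha)$ and $\lambda*J=J$,
\begin{equation}\label{eq:keyfree}
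K(\zeta)=J\iff K(\alpha)=J.
\end{equation}

A \emph{challenge} is a uniformly random plaintext $\epsilon^\circ$, drawn
independently after the transcript is complete. Its encryption with $\kappa$
and fresh salt is $\zeta^\circ$. Plaintexts are \emph{chosen adaptively} if
each is a function of the earlier ciphertexts and the adversary's own coins.

\begin{theorem}[Affine Uniformity under Key Reuse]\label{thm:affine}
Let $\kappa$ be uniform on a nonempty set $\cK\subseteq\cL^*$.
\begin{enumerate}
\item If the plaintexts are independent of the key and the salts, then
\[
\Pr(\zeta=z\mid\epsilon=x)=p^{-km}\,
\frac{|\{\kappa'\in\cK:\kappa'^{-1}\in\Lambda(z,x)\}|}{|\cK|}.
\]
\item Let $\cK=\cL^*$, and let the plaintexts be fixed or chosen adaptively.
Given the coins, the transcript, $\zeta^\circ$ and $\kappa_1$, the vector
$\lambda$ is uniform on a coset of $K_0(\zeta)$, and $\epsilon^\circ$ is
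uniform on a coset of $T(K_0(\zeta)*\zeta^\circ)$.
\item If $K(\zeta)=J$, then every $\lambda'\in\Lambda(\zeta,\epsilon)$
decrypts every ciphertext correctly. Moreover, $\lambda'$ is a unit whose
inverse agrees with $\kappa$ at every visible index.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix the key and the plaintexts $x$. We have $\zeta=z$ exactly when
$\mu^{(i)}+x^{(i)}=\lambda*z^{(i)}$ for all $i$. This is impossible unless
$\lambda\in\Lambda(z,x)$, and in that case it prescribes all $km$ salt
symbols. Averaging over the key proves (1).

For (2), fix the coins, so that $z$ determines $x$. The same computation, one
encryption at a time, shows that the probability of the transcript $(x,z)$
given the key is $p^{-km}$ if $\lambda\in\Lambda(z,x)$ and zero otherwise. By
Bayes' rule, $\lambda$ is conditionally uniform on $\Lambda(z,x)\cap\cL^*$.
Fixing $\lambda_1=\kappa_1^{-1}$ leaves a coset of $K_0(z)$. The salted
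challenge is uniform on $\cL$, so $\zeta^\circ$ is uniform and independent of
the key, the coins and the transcript taken together. Conditioning on it does
not change the distribution of $\lambda$. Finally,
$\epsilon^\circ=T(\lambda*\zeta^\circ)$ is a linear function of $\lambda$.

In (3) we have $\lambda'-\lambda\in J$. By \eqref{eq:J},
$T(\lambda'*v)=T(\lambda*v)$ for every $v\in\cL$, and
$\lambda'_1=\lambda_1\neq0$. Also
$\lambda'^{-1}-\kappa=\lambda'^{-1}*\kappa*(\lambda-\lambda')\in J$.
\qed
\end{proof}

\begin{remark}
For $m=1$ and $\cK=\{\kappa\}$, part (1) is \cite[Theorem~2]{Sowa}. Part (3)
describes our attack: find any element of $\Lambda(\zeta,\epsilon)$ and use
it in place of $\lambda$. Gaussian elimination does this in $O(mN^3)$ field
operations.
\end{remark}

\subsection{The Reuse Threshold}

One of our constants depends on the gaps between primes. For a prime $\ell$,
let $\ell'$ be the next prime. Let $\theta_0$ be the infimum of all
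$\theta>0$ such that
\begin{equation}\label{eq:theta}
\sum_{\ell:\ \ell'-\ell>\ell^{\theta}}\log\frac{\ell'}{\ell}<\infty.
\end{equation}
Theorems of Jia and Selberg imply that $\theta_0\le1/20$ unconditionally and
that $\theta_0=0$ under the Riemann Hypothesis; see Appendix~\ref{app:gaps}.
In particular, $1/(1-\theta_0)\le20/19$.

\begin{theorem}[Reuse Threshold]\label{thm:main}
Fix $c>1$ and $0<\eta<1$. Let $k=\lfloor N/c\rfloor$ and
$M=\log\log N/\log c$, with $N$ sufficiently large in terms of $c$ and
$\eta$. Let $p$ be any prime.
\begin{enumerate}
\item Let $\kappa$ be uniform on $\cL^*$ and let $m\le(1-\eta)M$. An
adversary of unlimited power who chooses $m$ plaintexts adaptively and then
receives $\zeta^\circ$ outputs $\epsilon^\circ$ with probability at most
$p^{-(\log N)^{\eta/3}}$.
\item Fix any key and any $m$ plaintexts with $\epsilon^{(1)}\ne0$. If
\[
m\ge\Bigl(\frac1{1-\theta_0}+\eta\Bigr)M,
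\]
then $K(\zeta)=J$ with probability $1-o(1)$ as $N\to\infty$, uniformly in
$p$, the key and the plaintexts.
\item Fix any key and any $m$ plaintexts with $\epsilon^{(1)}\ne0$. If
$m\ge(1+\eta)M$, then $K(\zeta)=J$ with probability at least $1-N/p$.
\end{enumerate}
\end{theorem}

A nonzero plaintext is necessary in (2) and (3), since encryptions of zero
cannot distinguish a key from its nonzero scalar multiples. We prove (1)
next, (2) in Subsection~\ref{sec:anyfield}, and (3) in
Appendix~\ref{app:large}.

\subsection{Masking Below the Threshold}

An integer is \emph{$y$-smooth} if it has no prime factor above $y$. Let
$\Psi(X,y)$ count such integers up to $X$. By \cite[Theorems~2 and~3]{HT},
uniformly for $X\ge y\ge2$ and $1\le t\le y$,
\begin{equation}\label{eq:HT}
\Psi(tX,y)=\Psi(X,y)\,t^{\sigma}
\Bigl(1+O\Bigl(\frac{\log y}{\log X}+\frac{\log y}{y}\Bigr)\Bigr),
\end{equation}
where $\sigma=\sigma(X,y)$ satisfies
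\[
\sigma=\frac{\log(1+y/\log X)}{\log y}
\Bigl(1+O\Bigl(\frac{\log\log(1+y)}{\log y}\Bigr)\Bigr).
\]

\begin{proof}[of Theorem~\ref{thm:main}(1)]
Put $y=\log N/\log\log N$ and $b=(\log N)^{\eta/2}$. Let $S$ be the set of
$y$-smooth integers in $(N/y,N/b]$, and let $U$ be the set of those in $W$.

Apply \eqref{eq:HT} with $X=N/y$. Then $\sigma\sim(\log\log N)^{-2}$, so
$\sigma\log y\to0$. The relative error is
$O((\log\log N)^2/\log N)=o(\sigma)$. The values $t=y/b$, $y/c$ and $y$ give
\[
|S|\sim\Psi(X,y)\,\sigma\log(y/b),\qquad |U|\sim\Psi(X,y)\,\sigma\log c.
\]
Hence $|S|/|U|\sim(1-\eta/2)M$, and $|S|\ge(m+1)|U|$ for large $N$.

Each $r\in S$ has at least $w=(1-1/c)b-1$ multiples $rd$ in $W$. All of them
lie in $U$, because $d\le N/r<y$. In particular $|U|\ge w$. Fix any
transcript, and let $K'$ consist of the elements of $K(\zeta)$ supported on
$S$. This space is defined by at most $m|U|$ equations in $|S|$ unknowns, so
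$\dim K'\ge w$. Also $K'\subseteq K_0(\zeta)$, since $1\notin S$.

Take $0\ne\delta\in K'$, and let $r$ be the least index in its support.
Whenever $rd\in W$, the least index in the support of $T(\delta*e_d)$ is
$rd$. These vectors are therefore independent, and $v\mapsto T(\delta*v)$ has
rank at least $w$. As $\zeta^\circ$ is uniform and independent of the
transcript, $T(\delta*\zeta^\circ)=0$ has probability at most $p^{-w}$.

By Theorem~\ref{thm:affine}(2), even an adversary who is told $\kappa_1$
succeeds with conditional probability at most
\[
\frac1{|T(K'*\zeta^\circ)|}
=\frac{|\{\delta\in K':T(\delta*\zeta^\circ)=0\}|}{|K'|}.
\]
The average over $\zeta^\circ$ is at most $|K'|^{-1}+p^{-w}\le2p^{-w}$, which
is below the stated bound for large $N$.
\qed
\end{proof}

\section{Known-Plaintext Cryptanalysis}\label{sec:attack}

In this section the plaintexts are fixed and $\epsilon^{(1)}\ne0$. By
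\eqref{eq:keyfree}, we must show that $K(\alpha)=J$, a statement in which the
key does not appear. Almost all the ciphertexts will be spent on the indices
$r>k/Y$, where $Y$ is a power of $\log N$. A single further ciphertext will
deal with all indices $2\le r\le k/Y$.

\subsection{Reduction to Terms of Lowest Weight}

The two lemmas of this subsection hold for all $1\le k<N$. The first disposes
of the index $1$.

\begin{lemma}[The First Coordinate]\label{lem:first}
Suppose that an initial part of the list $\alpha$, containing $\alpha^{(1)}$,
has $K_0=J$. After $j$ further encryptions, $K=J$ with conditional
probability at least $1-p^{-j}$.
\end{lemma}

\begin{proof}
If the initial part has $K\ne J$, then $K=J\oplus\F_p\delta$, where
$\delta_1=1$ and $\delta$ is supported on visible indices. Since
$T(\alpha^{(1)})\ne0$, we have $\delta\ne e_1$. Thus $\delta_r\ne0$ for some
visible $r\ge2$. The integer $d=\lfloor k/r\rfloor+1$ satisfies $d\le k$ and
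$rd\in W$. In a new encryption, $(\delta*\alpha^{(i)})_{rd}$ is an affine
function of the salt in which $\mu^{(i)}_d$ has coefficient $\delta_r$. It
vanishes with probability $1/p$, independently for each new $i$. One nonzero
value removes $\delta$ from the kernel and leaves $J$.
\qed
\end{proof}

A \emph{pivot set} is a subset of $\{1,\ldots,k\}$ of the form
$D=\{1,\ldots,y\}\cup Q$, where $y\ge1$ is an integer and $Q$ is a set of
primes greater than $y$. For $\beta\in\cL$, let $P(\beta)$ be the set of
primes $q\in(\max D,k]$ with $\beta_q\ne0$.

\begin{lemma}[Lowest-Weight Terms]\label{lem:weight}
Let $D$ be a pivot set, and let $V$ be the span of the $\alpha^{(i)}$.
Suppose that the restriction map $V\to\F_p^D$ is onto and that
$K_0(\alpha)\ne J$. Then there is a nonempty set $S$ of visible indices
$r\ge2$ such that:
\begin{enumerate}
\item $D$ covers no element of $S$;
\item if $\beta\in V$ vanishes on $D$, then no $n\in W$ has exactly one
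representation $n=rq$ with $r\in S$ and $q\in P(\beta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define a completely multiplicative weight $\omega$ by its values at primes:
\[
\omega(q)=
\begin{cases}
q,&q\le y,\\
y+\frac13,&q\in Q,\\
y+\frac23,&\max D<q\le k,\\
y+1,&\text{otherwise}.
\end{cases}
\]
A $y$-smooth integer $d$ has weight $d$. Any other composite integer has
weight at least $\frac43(y+\frac13)>y+\frac23$. So the elements of $D$ have
weight at most $y+\frac13$, the primes in $(\max D,k]$ have weight
$y+\frac23$, and all other integers have larger weight.

Choose $0\ne\delta\in K_0(\alpha)$ supported on visible indices. Let $S$
consist of the indices of least weight in its support. Let $0\ne\beta\in V$,
so that $T(\delta*\beta)=0$, and let $E$ consist of the indices of least
weight in the support of $\beta$. Suppose that $n=rd$ with $r\in S$ and
$d\in E$. If also $n=r'd'$ with $\delta_{r'}\beta_{d'}\ne0$, then
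$\omega(r')\omega(d')=\omega(r)\omega(d)$ forces $r'\in S$ and $d'\in E$. A
unique representation of $n$ by $S\times E$ would therefore give
$(\delta*\beta)_n=\delta_r\beta_d\ne0$. Hence no $n\in W$ has a unique such
representation.

For $d\in D$, choose $\beta\in V$ that agrees with $e_d$ on $D$. Then
$E=\{d\}$, which proves (1). If $\beta$ vanishes on $D$ and $P(\beta)$ is
nonempty, then $E=P(\beta)$, which proves (2).
\qed
\end{proof}

The surjectivity hypothesis is easily met. A union bound over the hyperplanes
of $\F_p^D$ shows that, for $|D|+i$ encryptions,
\begin{equation}\label{eq:rank}
\Pr(V\to\F_p^D\text{ is not onto})
\le\frac{p^{|D|}-1}{p-1}\,p^{-|D|-i}<\frac{p^{-i}}{p-1}.
\end{equation}

\subsection{Unique Representation in the Window}

For the rest of this section, $k=\lfloor N/c\rfloor$. We show that conclusion
(2) of Lemma~\ref{lem:weight} is impossible when the multipliers are closely
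spaced and $S\subseteq[2,k/Y]$. Put
\[
G=\sqrt{\min(c,3/2)},\qquad s=\lfloor\log_2N\rfloor+1,
\]
and note that $G^2k\le N$ and $G^3<2$. A set $P$ of integers in $(Y,k]$ cuts
$[Y,k]$ into $|P|+1$ intervals, which we call its \emph{gaps}. The
\emph{logarithmic length} of $[u,v]$ is $\log(v/u)$.

\begin{definition}
Let $1\le Y<k$. A nonempty set $P$ of integers in $(Y,k]$ is \emph{fine} if:
\begin{description}
\item[(F1)] each element of $P$ has a \emph{private prime}, that is, a prime
factor that divides no other element of $P$;
\item[(F2)] any $s$ or fewer gaps have total logarithmic length at most
$\log G$.
\end{description}
\end{definition}

\begin{lemma}[Unique Representation]\label{lem:unique}
Let $P\subseteq(Y,k]$ be fine, and let $S$ be any nonempty set of integers in
$[2,k/Y]$. Then some $n\in W$ has exactly one representation $n=rd$ with
$r\in S$ and $d\in P$.
\end{lemma}

\begin{proof}
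Fix a private prime for each $d\in P$, and let $v_d(n)$ be its exponent in
$n$. For $d<\max P$, let $d^+$ be the next element of $P$. For $r\in S$ and
$d\in P$, define
\[
F(r,d)=rd\prod_{\substack{b\in P,\ d<b<\max P\\ v_b(r)>0}}\frac{b^+}{b}.
\]
The product has at most $s-1$ factors. It reserves room to replace any larger
multiplier that divides $r$ by its successor. Call $d$ \emph{admissible} for
$r$ if $F(r,d)\le G^2k$. By (F2),
\begin{equation}\label{eq:ends}
F(r,\min P)\le r\cdot GY\cdot G\le G^2k,\qquad
F(r,\max P)=r\max P\ge\frac{2k}{G}>G^2k.
\end{equation}
So there is a largest admissible element $d(r)$, and $d(r)<\max P$. Put
$n(r)=r\,d(r)$. Then $n(r)\le G^2k\le N$. By (F2) again,
$G^2k<F(r,d(r)^+)\le G\,n(r)$. Thus $n(r)\in W$.

The \emph{profile} of $r$ is the vector indexed by $P$ whose entry at $d$ is
$v_d(n(r))$ if $d\ge d(r)$ and zero otherwise. Order profiles
lexicographically, reading from the largest $d$ downward. Choose $r\in S$
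with the greatest profile, and write $a=d(r)$ and $n=n(r)$.

Suppose that $n=r'b$ with $r'\in S$, $b\in P$ and $b\ne a$. Write $a'=d(r')$,
so that $n(r')=na'/b$. We claim that
\begin{equation}\label{eq:claim}
b>a\quad\Longrightarrow\quad a'>b.
\end{equation}
Let $b>a$. Since $r'b\le G^2k$, \eqref{eq:ends} gives $b<\max P$. We have
$v_b(r)=v_b(n)>0$, and $v_d(r')=v_d(n)=v_d(r)$ for $d>b$. Consequently every
factor of
\[
\frac{F(r',b^+)}{n}=\frac{b^+}{b}
\prod_{\substack{d\in P,\ b^+<d<\max P\\ v_d(r')>0}}\frac{d^+}{d}
\]
also occurs in the product $F(r,a)/n$, all of whose factors exceed $1$. So
$b^+$ is admissible for $r'$, which proves \eqref{eq:claim}.

By \eqref{eq:claim}, only two cases are possible.
\begin{itemize}
\item \emph{$a'\ge a$ and $a'>b$.} At each $d>a'$ both profiles equal
$v_d(n)$. At $a'$ the profile of $r$ is $v_{a'}(n)$, while that of $r'$ is
$v_{a'}(n)+v_{a'}(a')$, which is larger.
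\item \emph{$a'<a$ and $b<a$.} At each $d\ge a$ both profiles equal $v_d(n)$.
Below $a$ the profile of $r$ vanishes, while that of $r'$ is positive at
$a'$.
\end{itemize}
In both cases $r'$ has a greater profile than $r$, a contradiction. Hence
$n=ra$ is the only representation of $n$.
\qed
\end{proof}

\subsection{The Attack over an Arbitrary Prime Field}\label{sec:anyfield}

It remains to choose the pivot set and to obtain a fine set from the salt.

\begin{lemma}[A Small Pivot Set]\label{lem:pivot}
Fix $a'>a>1$. For large $N$ there is a pivot set $D$ with $|D|\le a'M$ whose
largest element $Y$ is a prime in $((\log N)^a,c(\log N)^a]$, and which
covers every visible $r>k/Y$.
\end{lemma}

\begin{proof}
Choose $c'\in(1,c)$ with $a\log c<a'\log c'$. By the prime number theorem
there is an integer $y\ge1$ such that $(c'u,cu]$ contains a prime for every
$u\ge y$. Put $q_0=y$, and choose primes $q_{j+1}\in(c'q_j,cq_j]$ until the
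first one, $q_t=Y$, exceeds $(\log N)^a$. Let
$D=\{1,\ldots,y\}\cup\{q_1,\ldots,q_t\}$. For large $N$ we have $Y<k$ and
$|D|\le y+\log Y/\log c'\le a'M$.

Let $r>k/Y$ be visible. If $k/r<y$, then the multiplier
$\lfloor k/r\rfloor+1\le y$ takes $r$ into $W$. Otherwise
$q_j\le k/r<q_{j+1}$ for some $j<t$, and $k<rq_{j+1}\le crq_j\le ck\le N$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}(2)]
Apply Lemma~\ref{lem:pivot} with
\[
a=\frac1{1-\theta_0}+\frac\eta3,\qquad a'=\frac1{1-\theta_0}+\frac\eta2.
\]
Choose $\theta\in(\theta_0,1)$ with $a(1-\theta)>1$, and put
$j=\lfloor\eta M/5\rfloor$. For large $N$ we have $m\ge|D|+2j+1$. Additional
encryptions preserve the equality $K=J$, so we may ignore any beyond this
number.

\paragraph{Step 1. Elimination of the pivot coordinates.}
By \eqref{eq:rank}, the restrictions to $D$ of the first $|D|+j$ vectors
$\alpha^{(i)}$ span $\F_p^D$ with probability at least $1-2^{-j}$. Assume
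that they do. Subtract from the next vector a linear combination of them,
depending on that vector only through its restriction to $D$, to obtain a
vector $\beta$ that vanishes on $D$. The coordinates of $\beta$ in $(Y,k]$
are still independent and uniform. Thus $P=P(\beta)$ contains each prime of
$(Y,k]$ independently with probability $1-1/p\ge1/2$.

\paragraph{Step 2. The set $P$ is fine.}
Condition (F1) holds because $P$ consists of primes. Put
$L(u)=\lceil(\log u)^2\rceil$. The probability that some prime $u\ge Y$ is
followed by $L(u)$ consecutive primes in $(Y,k]\setminus P$ is at most
\[
\sum_{u\ge Y}2^{-(\log u)^2}=o(1).
\]
Exclude this event. Every gap of $P$ begins at a prime $u\ge Y$ and then
overlaps at most $L(u)$ intervals $(\ell,\ell')$ between consecutive primes.
Different gaps overlap different such intervals. An interval with
$\ell'-\ell\le\ell^\theta$ and $\ell\ge u$ has logarithmic length at most
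$u^{\theta-1}$. Hence any $s$ or fewer gaps have total logarithmic length at
most
\[
s\,\sup_{u\ge Y}L(u)u^{\theta-1}
+\sum_{\substack{\ell\ge Y\\ \ell'-\ell>\ell^\theta}}\log\frac{\ell'}{\ell}.
\]
The first term tends to zero because $Y>(\log N)^a$ and $a(1-\theta)>1$. The
second is a tail of the convergent series \eqref{eq:theta}. So (F2) holds for
large $N$. It also forces $P\ne\emptyset$, since $k/Y\to\infty$.

\paragraph{Step 3. Determination of the kernel.}
Suppose that the first $|D|+j+1$ vectors had $K_0\ne J$, and take $S$ from
Lemma~\ref{lem:weight}. By part (1) of that lemma and the choice of $D$, we
have $S\subseteq[2,k/Y]$. Part (2) then contradicts Lemma~\ref{lem:unique}.
Thus $K_0=J$. By Lemma~\ref{lem:first}, the next $j$ encryptions give $K=J$
with probability at least $1-2^{-j}$. None of our error bounds depends on
$p$, the key or the plaintexts.
\qed
\end{proof}

\section{Practical Considerations}\label{sec:practice}

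Theorem~\ref{thm:main} is asymptotic. For short blocks it is simpler to let
the pivot set cover all visible indices other than $1$.

\begin{proposition}[Explicit Sample Bound]\label{prop:explicit}
Let $1\le k<N$, and let the pivot set $D$ cover every visible $r\ge2$. Fix
integers $i,j\ge0$, any key, and any $|D|+i+j$ plaintexts with
$\epsilon^{(1)}\ne0$. Then
\[
\Pr\bigl(K(\zeta)\ne J\bigr)<\frac{p^{-i}}{p-1}+p^{-j}.
\]
\end{proposition}

\begin{proof}
By \eqref{eq:rank} and Lemma~\ref{lem:weight}(1), the first $|D|+i$ vectors
have $K_0=J$, except with probability less than $p^{-i}/(p-1)$. Now apply
Lemma~\ref{lem:first} and \eqref{eq:keyfree}.
\qed
\end{proof}

In the following examples $p=257$, $i=0$ and $j=1$. The failure probability
is then below $1/256+1/257<0.008$.

\begin{example}
The parameters $N=550$ and $k=450$ are used in \cite{Sowa} to exhibit $232$
invisible coefficients. Take
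\[
D=\{1,\ldots,24\}\cup\{29,31,37,41,53,67,79,97,113,151,227\}.
\]
A visible $r\ge19$ is covered by $\lfloor450/r\rfloor+1\le24$. The remaining
indices are covered as follows:
\[
\begin{array}{c|c|c|c|c|c|c|c|c|c|c|c}
r&2&3&4&5&6&7,8&9,10&11,12&13,14&15&16,17,18\\ \hline
d&227&151&113&97&79&67&53&41&37&31&29
\end{array}
\]
Since $|D|=35$, an adversary with $36$ known plaintexts, the first nonzero,
decrypts all ciphertexts with probability above $99\%$. The attack in
\cite{Sowa} needs at least $450$ encryptions.
\end{example}

\begin{example}
For images, \cite{Sowa} suggests $N=535$. With $512$ plaintext symbols per
block we have $k=23$, and $D=\{1,23\}$ covers every $r\ge2$. Three known
plaintexts, the first nonzero, suffice with probability above $99\%$.
\end{example}

\begin{remark}[Leakage from Two Ciphertexts]\label{rem:two}
Theorem~\ref{thm:main}(1) does not provide a safe budget for key reuse. If
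$W$ contains a prime $n$, then $\zeta^{(i)}_1=\kappa_1\mu^{(i)}_1$ and
$\zeta^{(i)}_n=\kappa_n\mu^{(i)}_1+\kappa_1\epsilon^{(i)}_n$. Hence
\[
\zeta^{(1)}_1\zeta^{(2)}_n-\zeta^{(2)}_1\zeta^{(1)}_n
=\kappa_1^2\bigl(\mu^{(1)}_1\epsilon^{(2)}_n-\mu^{(2)}_1\epsilon^{(1)}_n\bigr).
\]
For every key, this quantity is zero for the plaintext pair $(0,0)$, and is
nonzero with probability $1-1/p$ for the pair $(0,e_n)$.
\end{remark}

Our results concern a single convolution stage. We have not analyzed the
row--column and secret-permutation variants sketched in \cite{Sowa}.

\appendix

\section{Long Gaps Between Primes}\label{app:gaps}

Jia \cite{Jia} proved that, for each sufficiently small $\rho>0$ and each
sufficiently large fixed $B$, the interval $[n,n+n^{1/20+\rho}]$ contains a
prime for all but $O(X(\log X)^{-B})$ integers $n\in[X,2X]$. Let
$\theta>1/20$ and take $\rho<\theta-1/20$. Suppose that $X$ is large,
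$X\le\ell<2X$ and $\ell'-\ell>\ell^\theta$. Then at least $(\ell'-\ell)/2$
integers in $(\ell,\ell')\subseteq[X,4X]$ are exceptions to Jia's statement.
These primes $\ell$ therefore contribute $O((\log X)^{-2})$ to
\eqref{eq:theta}. Summing over the powers of two $X$ gives
$\theta_0\le1/20$. The exponent $2/43$ in the preprint \cite{Li} would, in
the same way, replace $20/19$ by $43/41$.

Under the Riemann Hypothesis, Selberg \cite{Selberg} proved that
\[
\sum_{\ell\le X}\frac{(\ell'-\ell)^2}{\ell}=O((\log X)^3).
\]
The primes in $[X,2X)$ then contribute $O(X^{-\theta}(\log X)^3)$ to
\eqref{eq:theta}, for every $\theta>0$. Hence $\theta_0=0$.

\section{The Large-Field Case}\label{app:large}

Over a large field it is enough to exhibit one good choice of salts. This
allows us to fill any long gaps between primes with composite multipliers. We
use the following theorem of Matom\"aki and Radziwi\l\l{}
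\cite[Corollary~1.1]{MR}. For each $\rho\in(0,1/1000)$ there is $\nu>0$ such
that, uniformly for multiplicative $f:\mathbb N\to[-1,1]$ and $2\le h\le X$,
\begin{equation}\label{eq:MR}
\Bigl|\frac1h\sum_{x<n\le x+h}f(n)-\frac1X\sum_{X<n\le2X}f(n)\Bigr|<\rho
\end{equation}
for all but $O(Xh^{-\nu})$ integers $x\in[X,2X]$.

\begin{lemma}[Composite Multipliers]\label{lem:fill}
Fix $a>1$ and $c>1$. Let $k=\lfloor N/c\rfloor$ and
$(\log N)^a<Y\le c(\log N)^a$. For large $N$ there is a fine set
$P\subseteq(Y,k]$.
\end{lemma}

\begin{proof}
Choose $\gamma\in(0,1/10)$ with $a(1-\gamma)>1$. Put
$h=\lfloor Y^\gamma\rfloor$ and $H=Y^{\gamma/2}$. A \emph{candidate} is an
integer $uq$ with $u<H$ and $q$ a prime greater than $3Y/H$. Note that
$q>\max(h,H)$. Call an integer $x\in[Y,Y^2]$ \emph{good} if $(x,x+h]$
contains at least $H$ candidates, and \emph{bad} otherwise.

For $X\in[Y,Y^2]$, let $f$ be the indicator function of the
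$(3X/H)$-smooth integers. Every $n\le3X$ with $f(n)=0$ is a candidate. An
integer $n\le2X$ has at most one prime factor above $3X/H$. By Mertens'
theorem, the proportion of $n\in(X,2X]$ with $f(n)=0$ is therefore
\[
\sum_{3X/H<q\le2X}\frac1q+o(1)
=\log\frac{\log X}{\log(X/H)}+o(1)\ge\frac\gamma4-o(1).
\]
Apply \eqref{eq:MR} with $\rho=\gamma/1000$. Apart from $O(Xh^{-\nu})$
exceptions, each interval $(x,x+h]$ with $x\in[X,2X]$ contains at least
$\gamma h/5\ge H$ candidates. Summing over dyadic ranges gives
$\sum_{x\text{ bad}}1/x=O(h^{-\nu}\log Y)=o(1)$. By averaging, some residue
class $\mathcal R$ modulo $h$ satisfies
\begin{equation}\label{eq:bad}
\sum_{x\in\mathcal R,\ x\text{ bad}}\frac hx=o(1).
\end{equation}

Consider the disjoint cells $(x,x+h]\subseteq[Y,Y^2]$ with $x\in\mathcal R$,
and call a cell good or bad according as $x$ is. The candidates in one cell
have distinct primes $q$, so a good cell offers at least $H$ such primes.
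Each prime $q$ belongs to fewer than $H$ candidates in all. By Hall's
marriage theorem we can select one candidate from each good cell so that the
primes $q$ are distinct. Let $P$ consist of the selected candidates and all
primes in $(Y^2,k]$. Each selected $q$ exceeds every cofactor $u$, and each
selected candidate is at most $Y^2$. Thus (F1) holds.

The part of a gap that lies in $[Y,Y^2]$ consists of bad cells and a
remainder of length at most $2h$. By \eqref{eq:bad}, these parts of any $s$
gaps have total logarithmic length at most $2sh/Y+o(1)=o(1)$. The part of a
gap above $Y^2$ lies in one interval $[\ell,\ell']$ with $\ell\ge Y^2/2$, and
different gaps give different intervals. By \eqref{eq:theta} with
$\theta=1/4$, these parts contribute at most $s(Y^2/2)^{-3/4}+o(1)=o(1)$. So
(F2) holds for large $N$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}(3)]
Take $D$ and $Y$ from Lemma~\ref{lem:pivot} with $a=1+\eta/3$ and
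$a'=1+\eta/2$, and take $P$ from Lemma~\ref{lem:fill}. For large $N$ we have
$m\ge|D|+2$. Consider the matrix of the map
\[
\delta\longmapsto\bigl(T(\delta*\alpha^{(i)})\bigr)_{i\le|D|+1}
\]
on the span of the $e_r$ with $r\ge2$ visible. It has $t\le N-1$ columns, and
full column rank means that these vectors have $K_0=J$. Each entry is zero, a
salt symbol, or a plaintext symbol.

First set the plaintexts to zero, and choose as salts the vectors $e_d$ for
$d\in D$ together with $\sum_{d\in P}e_d$. A vector in the kernel vanishes at
every index covered by $D$, so its support $S$ lies in $[2,k/Y]$. If $S$ were
nonempty, Lemma~\ref{lem:unique} would give a nonzero coordinate in $W$ of
its product with the last salt. So this choice has full column rank.

Consequently, for zero plaintexts, some $t\times t$ minor is a nonzero
homogeneous polynomial of degree $t$ in the salt symbols. For arbitrary fixed
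plaintexts, the same minor has this polynomial as its part of degree $t$. By
the Schwartz--Zippel lemma \cite{Schwartz}, a nonzero polynomial of degree
$t$ over $\F_p$ vanishes at a uniform point with probability at most $t/p$.
Lemma~\ref{lem:first} with $j=1$ now gives $K=J$, except with probability at
most $(t+1)/p\le N/p$.
\qed
\end{proof}

\end{document}
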